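# Non-asymptotic minimax test of hypoellipticity for stochastic diffusions with unknown drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the determinant of the diffusion matrix of a $d$-dimensional stochastic differential equation exceeds a value $\delta_0\ge0$, from $n$ observations with time step $\Delta$. The drift is an unknown smooth function of the state. For $\delta_0=0$, the problem is to tell a hypoelliptic diffusion from an elliptic one. We prove that the minimax separation rate is $(\delta_0+\Delta^2)/\sqrt n$, uniformly over all steps below a threshold that does not depend on $n$. On a coordinate that the noise reaches through $k$ integrations, the smallest detectable variance is $\Delta^{2k}/\sqrt n$. Knowing the drift does not improve these rates. If only the tested coordinate is recorded and the step is fixed, no test does better than $n^{-1/4}$, up to logarithms.

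## 1 Introduction

In a neuron model, noise may act on the membrane potential directly, or reach it only through the ion channels. The diffusion is elliptic in the first case and hypoelliptic in the second. In both cases the sampled increments have a smooth density and a covariance of full rank.

Consider the stochastic differential equation (SDE) in $\mathbb R^d$
$$dX_t=b(X_t)\,dt+\Sigma\,dW_t,\qquad X_0=x_0,$$
observed at times $0,\Delta,\dots,n\Delta$. The function $b$ and the matrix $a=\Sigma\Sigma^T$ are unknown, and $a$ need not be diagonal. We want to decide between
$$H_0:\det a\le\delta_0\qquad\text{and}\qquad H_1:\det a>\delta_0 .$$

Melnykova, Reynaud-Bouret and Samson (2023) proposed testing the determinant, with $n$ and $\Delta$ fixed, as a way to establish ellipticity. Most of their results concern drifts that depend on time only. Such drifts carry no noise between coordinates, so hypoellipticity does not arise. For a state-dependent drift they treat $d=1$. Their separability condition then contains a term that vanishes only as $\Delta\to0$, and they ask whether this loss is unavoidable.

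Other rank tests allow a time-varying diffusion matrix, but need $\Delta\to0$ for consistency (Jacod, Lejay and Talay, 2008; Jacod and Podolskij, 2013; Reiß and Winkelmann, 2023). The closest result is that of Steck (2026), who gives non-asymptotic critical values under an adapted drift. For a drift $b(X_t)$, her bound on the statistic under the null contains a term of order at least $\Delta^2$.

Contrast estimators for hypoelliptic SDEs assume a parametric drift and known noiseless coordinates (Ditlevsen and Samson, 2019; Gloter and Yoshida, 2020). The weakest design condition there is $n\Delta^p\to0$ for some $p$ (Iguchi and Beskos, 2023). Nonparametric results at a fixed step use the spectral theory of reversible elliptic diffusions (Gobet, Hoffmann and Reiß, 2004; Chorowski, 2018; Nickl, 2024), which is not available here. To our knowledge, no test of hypoellipticity was known to be consistent at a fixed step under an unknown nonlinear drift.

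Our first contribution is a test with separation rate $(\delta_0+\Delta^2)/\sqrt n$ in every dimension, with no relation imposed between $n$ and $\Delta$. In particular, for smooth dissipative drifts, the loss observed by Melnykova et al. can be removed. The main tool is a stability inequality that recovers the generator of a degenerate, non-reversible diffusion from its transitions over one step.

Our second contribution is a set of lower bounds. The rate is optimal even when the drift is known, the upper bound on $\Delta$ cannot be dropped, and at a fixed step the rate cannot be reached from the tested coordinate alone.

Section 2 introduces the model and the statistic. Section 3 controls the errors of the tests and proves their optimality. Section 4 treats a single observed coordinate. Technical proofs are in the Appendix.

## 2 Model and test statistic

### 2.1 Assumptions

Fix constants $M\ge\max(1,|x_0|)$ and $(M_j)_{j\ge1}$, and a positive function $\varrho$ on $(0,1]$. Let $\Theta$ be the set of pairs $\theta=(b,a)$ satisfying the following conditions.

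- **(A1)** $\|a\|\le M$, $|b(0)|\le M$, and $\|\nabla^jb\|_\infty\le M_j$ for $j\ge1$.
- **(A2)** There is a symmetric matrix $Q$ with $M^{-1}I\le Q\le MI$ such that $x^TQb(x)\le M-|x|^2/M$ for all $x$.
- **(A3)** For every continuous path $(y_t)$, the solution of $\partial_tJ_{s,t}=\nabla b(y_t)J_{s,t}$, $J_{s,s}=I$, satisfies $\int_0^tJ_{s,t}\,a\,J_{s,t}^T\,ds\ge\varrho(t)I$ for $0<t\le1$.

Condition (A3) is a uniform form of Kalman's controllability condition. It allows $a$ to be singular, in unknown directions.

To give examples, split $x=(x^0,\dots,x^k)$ into blocks and let $\Pi_j$ be the projection on block $j$. We call $b$ a *cascade of depth $k$*, with constant $c_*>0$, if for each $1\le j\le k$ the block $b^j$ depends only on $(x^{j-1},\dots,x^k)$ and there is a matrix $E_j$ with $\|E_j\|\le1$ such that
$$z^T\,\partial_{x^{j-1}}b^j(x)\,E_j\,z\ge c_*|z|^2\qquad\text{for all }x,z .$$

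**Lemma 1.** *If $b$ is a cascade with $\|\nabla b\|_\infty\le M_1$ and $a\ge c_*\Pi_0$, then (A3) holds with a function $\varrho$ depending only on $d$, $M_1$ and $c_*$.*

Depth $0$ is the elliptic case. Conditions (A1) and (A2) hold for a stable linear drift plus a function that is bounded with all its derivatives. For suitable constants, $\Theta$ therefore contains Langevin dynamics of this form, the stochastic Jansen–Rit model, and the FitzHugh–Nagumo model with its cubic term made linear outside a bounded set.

**Notations.** We write $L$ and $P_t$ for the generator and semigroup under $\theta$, and $L^*$, $P_t^*$ for their adjoints with respect to Lebesgue measure. Primes refer to a second parameter $\theta'$. We set
$$\ell_v(x)=v\cdot x,\qquad \kappa=\frac1{4M^5},\qquad \Lambda(x)=\exp\Big(\frac{x^TQx}{4M^4}\Big)\ge e^{\kappa|x|^2}.$$
An integer $k\ge1$ is fixed. The constants $C,c,K,\Delta_0$ depend only on $d$, $k$ and the quantities defining $\Theta$.

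A function is *tempered* if it and each of its derivatives have a polynomial bound that is uniform in the parameters. Since the noise is additive, Gronwall's lemma gives deterministic bounds, for $t\le1$, on the derivatives of order at least one of the flow $x\mapsto X_t^x$ and of its inverse. Hence $L$ and $P_t$, $t\le1$, preserve tempered functions.

### 2.2 Non-centered statistic

We start from a quadratic form in higher-order increments, in the spirit of Istas and Lang (1997) and Gloter (2000). Its coefficients are chosen to cancel the noise carried by the drift.

Let $\mathcal P$ be the space of polynomials $G(s,t)$ of degree at most $2k+1$ for which $(\partial_s-\partial_t)G$ is constant on the diagonal. Call this constant $\varphi(G)$. Put $G^\vee(j,l)=G(j\wedge l,j\vee l)$, and let $\mathsf D$ be the forward difference of order $k+1$ in each of the two variables.

**Lemma 2.** *There is a finite symmetric array $(c_{jl})_{j,l\ge0}$ such that $\sum_{j,l}c_{jl}\,\mathsf DG^\vee(j,l)=\varphi(G)$ for all $G\in\mathcal P$. For $k=1$ one can take $c_{00}=1/6$, $c_{01}=c_{10}=-1/3$, and zero elsewhere.*

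Define
$$Y_i=\sum_{j=0}^{k+1}(-1)^{k+1-j}\binom{k+1}{j}X_{(i+j)\Delta},\qquad q_i=\frac1\Delta\sum_{j,l}c_{jl}\,Y_{i+j}Y_{i+l}^T .$$
Let $N$ be such that $q_i$ depends only on $X_{i\Delta},\dots,X_{(i+N)\Delta}$. For $k=1$, $N=3$. We assume $n\ge2N$ and $\Delta\le1/N$. With $n'=n-N+1$, set
$$S=\frac1{n'}\sum_{i=0}^{n-N}q_i,\qquad \mu_n(f)=\frac1{n'}\sum_{i=0}^{n-N}f(X_{i\Delta}),\qquad r_\theta(x)=\mathbb E_\theta[q_0\mid X_0=x]-a .$$
The noise received in the direction $v$ is measured by the norm
$$\omega(v)=\sum_{j=0}^{k-1}\Delta^j\sup_{t\ge0}\big\|\Sigma^T\nabla L^j\ell_v(X_t)\big\|_{L^4(\mathbb P_\theta)}+\Delta^k|v| .$$
For $k=1$, this is $\omega(v)=(v^Tav)^{1/2}+\Delta|v|$.

**Lemma 3.**

1. *There are finite signed measures $\pi_{ij}$ on $[0,N]^2$, depending only on $k$, such that*
$$v^Tr_\theta v=\Delta^{2k+1}\sum_{i+j=2k+2}\int P_{s\Delta}L^i\big(\ell_v\,P_{t\Delta}L^j\ell_v\big)\,\pi_{ij}(ds,dt).\tag{1}$$
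*In particular, $\Delta^{-2k-1}r_\theta$ is tempered.*
2. *The matrix $R_n=S-a-\mu_n(r_\theta)$ satisfies $\mathbb E_\theta\sup_{v\ne0}|v^TR_nv|^2/\omega(v)^4\le C/n$.*

### 2.3 Centered statistic with unknown drift

At a fixed step, the bias $\mu_n(r_\theta)$ does not vanish as $n$ grows, so it has to be estimated. Let $m_\theta(x)=\mathbb E_\theta[X_\Delta\mid X_0=x]$ and $e_\xi(x)=\exp(\kappa|x|^2+\mathrm i\,\xi\cdot x)$. We use an integrated conditional moment criterion, as in Bierens (1982):
$$I_n(\theta')^2=\int_{\mathbb R^d}\Big|\frac1{n'}\sum_{i=0}^{n-N}e_\xi(X_{i\Delta})\big(X_{(i+1)\Delta}-m_{\theta'}(X_{i\Delta})\big)\Big|^2\frac{d\xi}{(1+|\xi|^2)^d}.$$
The contrast is
$$\Gamma_n(\theta')=\Delta^{-1}I_n(\theta')+\|S-a'-\mu_n(r_{\theta'})\| .$$
Choose $\tilde\theta=(\tilde b,\tilde a)\in\Theta$ with $\Gamma_n(\tilde\theta)\le\inf_\Theta\Gamma_n+1/n$. The contrast is continuous for locally uniform convergence, so this choice can be made measurably in a countable dense subset of $\Theta$. The centered statistic is
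$$\hat a=S-\mu_n(r_{\tilde\theta}).$$

## 3 Test for a $d$-dimensional SDE

### 3.1 Preliminary results on the test statistic

**Lemma 4.** *The following hold for every $\theta\in\Theta$.*

1. *$P_t(\Lambda^j)\le C\Lambda^{j\exp(-t/M^2)}$ for $t\ge0$ and $j=1,2$.*
2. *There is a smooth invariant density $\mu$, with $\mu(\Lambda^2)\le C$ and $\mu(x)\ge e^{-C(1+|x|^2)}$. For all $j$ and all $p<\infty$, $\|\nabla^j\mu/\mu\|_{L^p(\mu)}\le C_{j,p}$.*
3. *If $|f|\le\Lambda$, then $\mathbb E_\theta|\mu_n(f)-\mu(f)|^2\le C/(n\Delta)$.*
4. *For each $\tau\in(0,1/2]$ there is a function $\eta_\tau$, independent of $\theta$ and tending to $0$ at $0$, such that $|P_{\tau+s}f-P_\tau f|\le\eta_\tau(\Delta)\Lambda$ for $0\le s\le\Delta$ and all $f\in C_c^\infty$ with $|f|\le\Lambda$.*

Let $\mathcal W$ be the set of $w\in C^d(\mathbb R^d)$ such that $|\nabla^jw(x)|\le e^{2\kappa|x|^2/3}$ for $0\le j\le d$. With $\mu$ the invariant density under $\theta$, put
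$$\mathsf d(\theta,\theta')=\Delta^{-1}\sup_{w\in\mathcal W}\big|\mu\big(w\,(m_\theta-m_{\theta'})\big)\big| .$$
This discrepancy is weak enough to be estimated at a parametric rate. The next result shows that it still controls the bias, with no higher-order remainder.

**Proposition 1 (Stability at a fixed step).** *There is $\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and $\theta,\theta'\in\Theta$,*
$$\|\mu(r_\theta-r_{\theta'})\|\le C\Delta^{2k+1}\big(\mathsf d(\theta,\theta')+\|a-a'\|\big).$$
*Moreover, $P_\Delta=P'_\Delta$ implies $\theta=\theta'$.*

The proof is in the Appendix. We deduce that $\hat a$ has relative accuracy $n^{-1/2}$ in all directions at once.

**Theorem 1.** *There is $\Delta_0>0$ such that, for all $\Delta\le\Delta_0$, $n\ge2N$ and $\theta\in\Theta$,*
$$\mathbb E_\theta\,\sup_{v\ne0}\frac{|v^T(\hat a-a)v|^2}{\omega(v)^4}\le\frac Cn .$$

*Proof.* Let
$$\Xi=\Gamma_n(\theta)+\frac1n+\Big(\int|\mu_n(e_\xi)-\mu(e_\xi)|^2\frac{d\xi}{(1+|\xi|^2)^d}\Big)^{1/2}.$$
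Comparison with the noiseless flow shows that the conditional variance of $X_{(i+1)\Delta}$ given $X_{i\Delta}$ is at most $C\Delta$. The sum in $I_n(\theta)$ is a martingale and $|e_\xi|\le\Lambda$, so $\mathbb E I_n(\theta)^2\le C\Delta/n$. Together with Lemmas 3(2) and 4(3), this gives $\mathbb E\,\Xi^2\le C/(n\Delta)$. By construction, $\Gamma_n(\tilde\theta)\le\Xi$.

Put $\bar m=m_\theta-m_{\tilde\theta}$. Suppose that $fe^{-\kappa|x|^2}$ has norm at most $C$ in the Sobolev space $H^d$. Fourier inversion gives $f=\int\hat f(\xi)e_\xi\,d\xi$ with $\int|\hat f|^2(1+|\xi|^2)^d\,d\xi\le C$. By the Cauchy–Schwarz inequality, for all such $f$ simultaneously,
$$|\mu_n(f)-\mu(f)|\le C\Xi,\qquad |\mu_n(f\bar m)|\le C\big(I_n(\theta)+I_n(\tilde\theta)\big)\le C\Delta\Xi.\tag{2}$$

Since $m_\theta(x)=x+\int_0^\Delta P_sb(x)\,ds$, the function $\bar m/\Delta$ is tempered. For $w\in\mathcal W$, apply the first bound of (2) to the components of $w\bar m/\Delta$, and the second to $w$. This yields $\mathsf d(\theta,\tilde\theta)\le C\Xi$.

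Now apply the first bound to $\Delta^{-2k-1}(r_\theta-r_{\tilde\theta})$ and use Proposition 1:
$$\|\mu_n(r_\theta-r_{\tilde\theta})\|\le C\Delta^{2k+1}\big(\Xi+\|a-\tilde a\|\big).$$
The second term of the contrast gives $\|a-\tilde a\|\le2\Xi+\|\mu_n(r_\theta-r_{\tilde\theta})\|$. For $\Delta_0$ small enough, it follows that $\|\mu_n(r_\theta-r_{\tilde\theta})\|\le C\Delta^{2k+1}\Xi$. The $L^2$ norm of this quantity is at most $C\Delta^{2k}/\sqrt n$.

Finally, $\hat a-a=R_n+\mu_n(r_\theta-r_{\tilde\theta})$ and $\omega(v)^2\ge\Delta^{2k}|v|^2$. Lemma 3(2) concludes the proof. ∎

### 3.2 Control of Type I and Type II errors

**Theorem 2 (Test of the determinant).** *Take $k=1$. There is $K$ such that the following holds for all $\Delta\le\Delta_0$, $\delta_0\ge0$, $\alpha,\beta\in(0,1)$ and $n\ge4K^2/\min(\alpha,\beta)$. Let $\Upsilon$ be the test that rejects $H_0$ when*
$$\det\hat a>\delta_0+K\,\frac{\delta_0+\Delta^2}{\sqrt{n\alpha}} .$$
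*Then $\Upsilon$ has level $\alpha$ on $\{\theta\in\Theta:\det a\le\delta_0\}$. Its Type II error is at most $\beta$ for every $\theta\in\Theta$ such that*
$$\det a>\delta_0+2K\big(\alpha^{-1/2}+\beta^{-1/2}\big)\frac{\delta_0+\Delta^2}{\sqrt n}.\tag{3}$$

*Proof.* Let $\Omega=a+\Delta^2I$ and $\epsilon=\|\Omega^{-1/2}(\hat a-a)\Omega^{-1/2}\|$. Since $\omega(v)^2\le2v^T\Omega v$, Theorem 1 gives $\mathbb E\epsilon^2\le C/n$. The determinant is Lipschitz on matrices of norm at most $2$. Hence, when $\epsilon\le1$,
$$|\det\hat a-\det a|\le C\epsilon\det\Omega\le C\epsilon\,(\det a+\Delta^2).$$
By Chebyshev's inequality, for $K$ large and $\gamma\in\{\alpha,\beta\}$,
$$\mathbb P_\theta\Big(|\det\hat a-\det a|>K\,\frac{\det a+\Delta^2}{\sqrt{n\gamma}}\Big)\le\gamma.\tag{4}$$
Taking $\gamma=\alpha$ gives the level. Since $K/\sqrt{n\beta}\le1/2$, we also have, with probability at least $1-\beta$,
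$$\det\hat a\ge\delta_0+\tfrac12(\det a-\delta_0)-K\,\frac{\delta_0+\Delta^2}{\sqrt{n\beta}}$$
under $H_1$. Under (3), the right-hand side exceeds the critical value. ∎

A coordinate that lies further from the source of noise can be tested more finely. Fix blocks $x^0,\dots,x^k$. Let $\Theta_k\subset\Theta$ be the set of parameters for which $b$ is a cascade of depth $k$ and $a=\operatorname{diag}(a_{00},0,\dots,0,a_{kk})$.

**Theorem 3 (Test at depth $k$).** *There is $K$ such that, for $\Delta\le\Delta_0$ and $n\ge4K^2/\min(\alpha,\beta)$, the test that rejects $a_{kk}=0$ when $\|\hat a_{kk}\|>K\Delta^{2k}/\sqrt{n\alpha}$ has level $\alpha$ on $\Theta_k$. Its Type II error is at most $\beta$ for every $\theta\in\Theta_k$ such that*
$$\|a_{kk}\|>2K\big(\alpha^{-1/2}+\beta^{-1/2}\big)\frac{\Delta^{2k}}{\sqrt n}.$$

*Proof.* Let $v$ belong to the last block. By induction, $L^j\ell_v$ depends only on $(x^{k-j},\dots,x^k)$. For $j<k$ it does not depend on $x^0$, so $\omega(v)^2\le C(\|a_{kk}\|+\Delta^{2k})|v|^2$. Theorem 1 then gives (4), with the norm of the last block in place of the determinant and $\Delta^{2k}$ in place of $\Delta^2$. The rest of the proof is unchanged. ∎

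### 3.3 Optimality of the separability conditions

The next bound holds for each cascade drift separately, so it applies to tests that know the drift. As in Gobet (2001), we control the Fisher information by Malliavin's integration by parts.

**Theorem 4.** *Let $b$ be a cascade of depth $k\ge1$ with $\|\nabla^jb\|_\infty\le M_j$ for $j\geq1$, and let $a_u=\Pi_0+u\Pi_k$. Assume either that $u_0=0$, or that $k=1$ and $u_0\in[0,1]$. For all $n\ge1$, $\Delta\le1$ and $u\ge u_0$, the two error probabilities of any test of $(b,a_{u_0})$ against $(b,a_u)$ sum to at least*
$$1-C\sqrt n\,\frac{u-u_0}{u_0+\Delta^{2k}},$$
*where $C$ depends only on $d$, $(M_j)$ and $c_*$.*

*Proof.* We may assume $u-u_0\le u_0+\Delta^{2k}$. Put $s_j=\Delta^{j+1/2}$ for $j<k$, and $s_k^2=\Delta(u_0+\Delta^{2k})$. The process with blocks $X^j_{t\Delta}/s_j$ is observed at integer times. Its diffusion matrix is $a_z$, where $z=u/(u_0+\Delta^{2k})\in[0,2]$. Write $z_0$ for the value corresponding to $u_0$.

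The block $(j,l)$ of the Jacobian of the drift is multiplied by $\Delta s_l/s_j$, which is at most $2$ for $l\ge j-1$. Since $s_l\le2$, all derivatives of the new drift are bounded uniformly in $\Delta$ and $u_0$. If $u_0\le\Delta^{2k}$, the new drift is a cascade with constant $c_*/\sqrt2$. Otherwise $k=1$ and $a_z\ge I/2$. In both cases, Lemma 1 gives (A3) uniformly.

Let $P^z$ be the rescaled semigroup, and $X$ now the rescaled process. For $f\in C_b^\infty$, Duhamel's formula gives
$$\partial_zP_1^zf(x)=\frac12\int_0^1P_s^z\operatorname{tr}\big(\Pi_k\nabla^2P^z_{1-s}f\big)(x)\,ds .$$
The integrand is a finite sum of terms $\mathbb E[\partial f(X_1^x)F]$, where $\partial$ is a derivative of order one or two and $F$ is a product of derivatives of the flow from time $s$ to time $1$. Formula (6) in the Appendix yields
$$|\partial_zP^z_1f(x)|\le C\big(P_1^z(f^2)(x)\big)^{1/2}.$$

By Jensen's inequality, this bound persists when the transition law is convolved with a Gaussian density. The resulting densities $p_z$ satisfy $\int(\partial_zp_z)^2/p_z\le C$, so $\int\sqrt{p_zp_{z_0}}\ge1-C(z-z_0)^2$. Letting the Gaussian variance tend to $0$ gives the same bound for the transition laws, uniformly in $x$.

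By the Markov property, the two sample laws have Hellinger affinity at least $1-Cn(z-z_0)^2$. Their total variation distance is therefore at most $C\sqrt n\,(z-z_0)$. ∎

**Study of condition (3).** Let $d\ge2$, $\delta_0\in[0,1]$ and $\alpha+\beta<1$. Take a cascade of depth one that satisfies (A2) and has a scalar last block. Then $\det a_u=u$. By Lemma 1, $\Theta$ contains $(b,a_u)$ for all $u\le3$, provided $M$ and $(M_j)$ are large enough and $\varrho$ is small enough. Theorems 2 and 4 then show that the minimax separation rate is
$$\frac{\delta_0+\Delta^2}{\sqrt n}.$$
Likewise, Theorems 3 and 4 give the minimax rate $\Delta^{2k}/\sqrt n$ at depth $k$. Three cases are worth noting.

1. If $\delta_0>0$ is fixed, the rate is $n^{-1/2}$ for every $\Delta\le\Delta_0$.
2. If $\delta_0=0$ and $n\Delta$ is fixed, the rate is $n^{-5/2}$.
3. If $\delta_0=0$ and $\Delta$ is fixed, every elliptic alternative in $\Theta$ is eventually detected, however small its direct noise compared with the noise carried by the drift.

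Some upper bound on $\Delta$ is necessary. This is an instance of the aliasing studied by Hansen and Sargent (1983).

**Proposition 2.** *On $\mathbb R^2=\mathbb C$, let $b_\lambda(x)=(-1+\mathrm i\lambda)x$ with $\lambda>0$, and $a=\operatorname{diag}(1,0)$. For every $\Delta>\pi/\lambda$, there are $\lambda'\in(-\lambda,\lambda)$ and a positive definite $a'$ of trace one such that $(b_\lambda,a)$ and $(b_{\lambda'},a')$ have the same transition kernel at time $\Delta$.*

*Proof.* Take $\lambda'=\lambda-2\pi/\Delta$, so that the conditional means agree. Encode a symmetric matrix by its trace and by $z=a_{11}-a_{22}+2\mathrm ia_{12}$. It is positive definite if and only if $|z|$ is smaller than its trace. For a diffusion matrix of trace one, the transition covariance has trace $\int_0^\Delta e^{-2t}dt$ and complex part
$$z\,\frac{1-e^{2(-1+\mathrm i\lambda)\Delta}}{2(1-\mathrm i\lambda)} .$$
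Here $z=1$. The choice $z'=(1-\mathrm i\lambda')/(1-\mathrm i\lambda)$ gives the same Gaussian kernel, and $|z'|<1$. ∎

## 4 Test when a single coordinate is observed

Often only the membrane potential is recorded. The statistic $v^TSv$ uses only the coordinate $v\cdot X$, and by Lemma 3 its bias is $O(\Delta^{2k+1})$. It therefore detects a variance $v^Tav$ of order $\Delta^2/\sqrt n$ as long as $n\Delta^{4k-2}\le1$, and $k$ can be chosen freely. We show that this cannot be extended to a fixed step.

Consider the system, started at $0$,
$$\begin{aligned}dV_t&=\big(-V_t+U_t+g(Z_t)\big)dt+\sqrt u\,dW^1_t,\\ dU_t&=-U_t\,dt+dW_t^2,\qquad dZ_t=-Z_t\,dt+dW^3_t,\end{aligned}\tag{5}$$
where $u\in[0,1]$ and $g$ belongs to $\mathcal G=\{g:\|g^{(j)}\|_\infty\le16^jj!\text{ for all }j\ge0\}$. These systems are cascades of depth one and lie in a common class $\Theta$. Their determinant is $u$. When all three coordinates are observed with a fixed step $\Delta\le\Delta_0$, Theorem 2 detects $u$ of order $n^{-1/2}$.

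**Theorem 5.** *Fix $\Delta>0$. There are $g_{0,n},g_{1,n}\in\mathcal G$ and $u_n\sim6\,n^{-1/4}(\log n)^{-6}$ such that the total variation distance between the laws of $(V_{i\Delta})_{i\le n}$ under $(g_{0,n},0)$ and under $(g_{1,n},u_n)$ tends to $0$.*

The proof is in the Appendix. It builds on a familiar effect from homogenization: a rapidly oscillating function of a hidden coordinate acts like white noise (Pavliotis and Stuart, 2008).

## 5 Conclusions

Ellipticity can be tested at a fixed time step, in any dimension, under an unknown nonlinear drift. When all coordinates are observed, not knowing the drift costs only a constant factor. When only the tested coordinate is observed, a power of $n$ is lost.

Our assumptions require additive noise and a smooth, globally Lipschitz drift. The constants $K$ and $\Delta_0$ depend on the class and have not been evaluated numerically. The centering step minimizes over an infinite-dimensional set, and we do not study its computation. The exact rate for a single observed coordinate remains open.

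## Appendix

### A.1 Proofs for the process

**Proof of Lemma 1.** Fix $t$ and suppose that no uniform bound exists. Then there are cascades $b_m$ with matrices $E_{j,m}$, paths $y^m$, and solutions of $\dot z_m=-B_m^Tz_m$, where $B_m(s)=\nabla b_m(y^m_s)$, such that
$$|z_m(t)|=1,\qquad\int_0^t|\Pi_0z_m(s)|^2ds\to0 .$$
Along a subsequence, the block sizes are constant, $E_{j,m}\to E_j$, $B_m\to B$ weakly-$*$ in $L^\infty$, and $z_m\to z$ uniformly. Thus $\dot z=-B^Tz$, $|z(t)|=1$ and $z^0\equiv0$. The limit $B$ inherits the zero blocks and the inequalities of a cascade, almost everywhere.

If $z^0,\dots,z^{j-1}$ vanish identically, the equation for $z^{j-1}$ reduces to $B_{j,j-1}^Tz^j=0$. The cascade inequality then forces $z^j\equiv0$. By induction $z\equiv0$, a contradiction. ∎

**Integration by parts.** For $t\le1$, Gronwall's lemma also gives deterministic bounds on the Malliavin derivatives of the flow and of its spatial derivatives. By (A3), the Malliavin matrix $\gamma_t$ of $X_t^x$ is at least $\varrho(t)I$. Let $F$ be a random variable that is bounded together with its Malliavin derivatives, and let $\partial$ be a partial derivative of any order. Proposition 2.1.4 of Nualart (2006) gives a random variable $H$ such that, for all $f\in C_b^\infty$ and $p<\infty$,
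$$\mathbb E[\partial f(X_t^x)F]=\mathbb E[f(X_t^x)H],\qquad\|H\|_{L^p}\le C_{t,p,\partial}.\tag{6}$$
The constant depends on the bounds for $F$ and on $\|a\|$, $(M_j)$ and $\varrho(t)$. It does not involve $x$, $b(0)$ or (A2).

For $t=1$, $F=1$ and first derivatives, the vector of weights $H$ is the Skorokhod integral of $s\mapsto\gamma_1^{-1}J_{0,1}J_{0,s}^{-1}\Sigma$, with $J$ computed along $X$. It equals $\gamma_1^{-1}J_{0,1}\int_0^1J_{0,s}^{-1}\Sigma\,dW_s$ plus a bounded term. The Itô integrand is bounded, so in this case
$$\|H\|_{L^p}\le C\sqrt p\qquad(p\ge2).\tag{7}$$

**Proof of Lemma 4.** *Point 1.* Let $y(x)=x^TQx$. By (A1) and (A2), $Ly\le C-2y/M^2$ and $\frac12|\Sigma^T\nabla y|^2\le2M^2y$. Hence, for $0<\lambda\le1/(2M^4)$,
$$Le^{\lambda y}\le\lambda\,(C-y/M^2)\,e^{\lambda y}.$$
With $\lambda_s=\lambda e^{-(t-s)/M^2}$, this gives $(\partial_s+L)e^{\lambda_sy}\le C\lambda_se^{\lambda_sy}$. Since $\int_0^t\lambda_s\,ds\le C$, point 1 follows from Itô's formula.

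*Points 2 and 3.* We first bound the density $f$ of $X_1^x$ from below, for $|x|\le R$. Such bounds are known for chains (Delarue and Menozzi, 2010). We give a direct argument, related to Bally and Caramellino (2011).

By (6), $f$ is smooth. By (7), $\int_{f>0}|\nabla f|^pf^{1-p}\le(C\sqrt p)^p$, so $\|\nabla(f+\epsilon)^{1/p}\|_{L^p(dy)}\le C/\sqrt p$ for every $\epsilon>0$. The constant in Morrey's inequality is bounded for $p\ge2d$. Letting $\epsilon\to0$, we obtain
$$f(y)^{1/p}\ge f(y_0)^{1/p}-C\,\frac{1+|y-y_0|}{\sqrt p}.$$
By point 1, there is $y_0$ with $|y_0|\le C_R$ and $f(y_0)\ge1/C_R$. Taking $p=C_R'(1+|y|^2)$ with $C_R'$ large gives $f(y)\ge2^{-p}$.

Thus $P_1$ satisfies a minorization condition on every ball, and $P_1\Lambda\le\Lambda/2+C$, uniformly on $\Theta$. Harris' theorem (Hairer and Mattingly, 2011) gives a unique invariant law $\mu$ and the bound
$$|P_th-\mu(h)|\le Ce^{-ct}\Lambda\qquad\text{for }|h|\le\Lambda .$$
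By point 1, $\mu(\Lambda^2)\le C$ and $\sup_t\mathbb E\Lambda^2(X_t)\le C$. Point 3 follows by expanding the square and summing the terms $Ce^{-c|i-j|\Delta}$.

Integrating the lower bound on $f$ against $\mu$ over a large ball gives the lower bound on $\mu$. Integrating (6) against $\mu$ gives $|\mu(\partial h)|\le C\|h\|_{L^{p/(p-1)}(\mu)}$. Hence $\mu$ is smooth and its derivatives satisfy the stated bounds.

*Point 4.* By point 1, $|P_{\tau+s}f-P_\tau f|/\Lambda\le C\Lambda^{\exp(-\tau/M^2)-1}$, which is uniformly small for large $|x|$. On the other hand, (6) gives, for $t\le1$,
$$|LP_\tau(P_tf)|\le C_\tau(1+|x|)\big(P_\tau((P_tf)^2)\big)^{1/2}\le C_\tau(1+|x|)\Lambda .$$
Integrating over $t\in[0,s]$ bounds the same ratio by $C_\tau\Delta(1+|x|)$. The two bounds together prove the claim. ∎

### A.2 Proofs for the non-centered statistic

**Proof of Lemma 2.** Since $\mathcal P$ has finite dimension, it suffices to show that $\varphi(G)=0$ whenever $\mathsf DG^\vee$ vanishes on $\mathbb N^2$. The array can then be symmetrized.

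Let $A(j,l)=G(j,l)-G(l,j)$. The operator $\mathsf D$ annihilates polynomials of degree at most $2k+1$. It therefore annihilates
$$e(j,l)=G^\vee(j,l)-G(l,j)=A(j,l)\mathbf 1_{l>j}.$$
Suppose that $A\ne0$, and let $m\ge1$ be the least integer for which the polynomial $j\mapsto A(j,j+m)$ is not zero. For $j\ge k+1$, only one term of the difference survives:
$$\mathsf De(j,j+m-k-1)=\pm A(j,j+m).$$
This is nonzero for large $j$, a contradiction. Hence $G$ is symmetric and $\varphi(G)=0$.

For $k=1$, the antisymmetric part of $G\in\mathcal P$ has the form $-\frac12\varphi(G)(t-s)+h(t-s)^3$. Direct computation gives $\mathsf DG^\vee(0,0)=2\varphi(G)+8h$ and $\mathsf DG^\vee(0,1)=-\varphi(G)+2h$, which yields the stated coefficients. ∎

**Proof of Lemma 3.** *Point 1.* Write $\ell=\ell_v$. For $0\le s\le t$, let
$$G(s,t)=\mathbb E[\ell(X_s^x)\ell(X_t^x)]=P_s(\ell\,P_{t-s}\ell)(x).$$
On the diagonal, $(\partial_s-\partial_t)G=P_s(L(\ell^2)-2\ell L\ell)=v^Tav$. The Taylor polynomial of degree $2k+1$ of $G_\Delta(s,t)=G(s\Delta,t\Delta)$ at the origin therefore belongs to $\mathcal P$, with $\varphi=\Delta\,v^Tav$. Moreover,
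$$\mathbb E[v^Tq_0v\mid X_0=x]=\Delta^{-1}\sum_{j,l}c_{jl}\,\mathsf DG_\Delta^\vee(j,l).$$
By Lemma 2, the Taylor polynomial contributes $v^Tav$. The integral form of the remainder gives (1).

*Point 2.* By repeated use of Itô's formula, for $t\ge i\Delta$ the process $\ell(X_t)$ equals a polynomial in $t$ of degree at most $k$, plus
$$\sum_{j=0}^k\int_{i\Delta}^t\frac{(t-s)^j}{j!}\nabla L^j\ell(X_s)^T\Sigma\,dW_s+\int_{i\Delta}^t\frac{(t-s)^k}{k!}L^{k+1}\ell(X_s)\,ds .$$
The difference of order $k+1$ removes the polynomial. The Burkholder–Davis–Gundy inequality and Lemma 4(1) give $\|v\cdot Y_i\|_{L^4}\le C\sqrt\Delta\,\omega(v)$.

The matrix $R_n$ is the average of the terms $q_i-\mathbb E[q_i\mid\mathcal F_{i\Delta}]$, which are orthogonal when their indices differ by at least $N$. Hence $\|u^TR_nv\|_{L^2}\le C\omega(u)\omega(v)/\sqrt n$ for all $u,v$.

Finally, take an Auerbach basis $(v_i)$ for the norm $\omega$. This means that $\omega(v_i)=1$ and that every $v$ has coordinates bounded by $\omega(v)$. Then $|v^TR_nv|\le\omega(v)^2\sum_{i,j}|v_i^TR_nv_j|$, which proves the claim. ∎

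### A.3 Proof of Proposition 1

Write $\bar b=b-b'$, $\bar a=a-a'$, $\bar m=m_\theta-m_{\theta'}$ and $\mathsf d=\mathsf d(\theta,\theta')$.

**Step 1: a weak norm.** Let $B_x$ be the unit ball centered at $x$. By Lemma 4, $\inf_{B_x}\mu\ge e^{-C_1(1+|x|^2)}$. Fix $p>d$ with $C_1/p\le\kappa/8$. Then fix $\vartheta\in(0,1)$ with $C_1\vartheta\le\kappa/8$, small enough for the Gagliardo–Nirenberg inequality
$$\|w\|_{C^{d+2}(B_x)}\le C\|w\|_{W^{d+3,p}(B_x)}^{1-\vartheta}\|w\|_{L^1(B_x)}^\vartheta\tag{8}$$
to hold. For $\nu\in W^{d+3,1}(\mathbb R^d)$, set
$$\|\nu\|_*=\sum_{j=0}^{d+3}\Big\|\frac{\nabla^j\nu}{\mu}\Big\|_{L^{2p}(\mu)},\qquad\|\nu\|_\Lambda=\int|\nu|\Lambda,\qquad[\nu]=\|\nu\|_*^{1-\vartheta}\|\nu\|_\Lambda^\vartheta .$$
Since $\mu(\Lambda^2)\le C$, we have $\|\nu\|_\Lambda\le C[\nu]\le C\|\nu\|_*$. For a scalar or vector function $f$ of polynomial growth, define
$$\|f\|_-=\sup\Big\{\Big|\int\nu f\Big|:\ \|\nu\|_*<\infty,\ [\nu]\le1\Big\}.$$
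This norm has four properties, with constants independent of $\tau$ and $\Delta$:

- (a) $\|f\|_-\le C\sup|f|/\Lambda$.
- (b) $\|gf\|_-\le C\|g\|_{C_b^{d+3}}\|f\|_-$.
- (c) $\|P_sf\|_-\le C\|f\|_-$ for $s\le1$.
- (d) $\|(P_\tau-P_{\tau+s})f\|_-\le C\eta_\tau(\Delta)^\vartheta\|f\|_-$ for $s\le\Delta\le\tau\le1/2$.

Properties (a) and (b) follow from the definitions. For (c), let $\psi$ be the inverse of the flow at time $s$. Then $P_s^*\nu=\mathbb E[(\nu\circ\psi)\det\nabla\psi]$, and $c\le\det\nabla\psi\le C$. Differentiating gives
$$|\nabla^jP_s^*\nu|\le C\sum_{i\le j}P_s^*|\nabla^i\nu|.\tag{9}$$
The map $w\mapsto P_s^*(w\mu)/\mu$ is a conditional expectation for the stationary process, so it contracts every $L^q(\mu)$. Hence $\|P_s^*\nu\|_*\le C\|\nu\|_*$. Lemma 4(1) gives $\|P_s^*\nu\|_\Lambda\le C\|\nu\|_\Lambda$, and (c) follows.

For (d), the function $\tilde\nu=(P_\tau^*-P^*_{\tau+s})\nu$ satisfies $\|\tilde\nu\|_*\le C\|\nu\|_*$. By Lemma 4(4) and duality, $\|\tilde\nu\|_\Lambda\le\eta_\tau(\Delta)\|\nu\|_\Lambda$. Thus $[\tilde\nu]\le C\eta_\tau(\Delta)^\vartheta[\nu]$.

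**Step 2: the discrepancy controls $\bar m$ and $L\bar m$.** Let $w=\nu/\mu$. Each derivative of $w$ is a finite sum of products of one factor $\partial\nu/\mu$ and several factors $\partial\mu/\mu$. By Hölder's inequality and Lemma 4(2), $\|\nabla^jw\|_{L^p(\mu)}\le C\|\nu\|_*$ for $j\le d+3$. Also $\|w\|_{L^1(\mu)}\le\|\nu\|_\Lambda$. The lower bound on $\mu$ and (8) give
$$|\nabla^jw(x)|\le C[\nu]\,e^{\kappa|x|^2/4},\qquad j\le d+2 .$$
This applies in particular when $\nu$ is a first or second derivative of $\mu$. Expanding $L^*(w\mu)/\mu$, we find that its derivatives up to order $d$ are bounded by $C[\nu](1+|x|)e^{\kappa|x|^2/2}$. So $\nu/\mu$ and $L^*\nu/\mu$ both belong to $C[\nu]\,\mathcal W$.

The derivatives of $\nu$ up to order $d+3$ are integrable against polynomials, so $\int\nu\,L\bar m=\int(L^*\nu)\,\bar m$. Therefore
$$\|\bar m\|_-+\|L\bar m\|_-\le C\Delta\,\mathsf d.\tag{10}$$

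**Step 3: recovering the drift.** Put $\rho=\|\bar b\|_-+\|\bar a\|$, which is finite by (a). Let $g_t=(L-L')P_t'\,\mathrm{id}$, where $\mathrm{id}(x)=x$. Then $g_0=\bar b$ and, componentwise,
$$\dot g_t=\bar b\cdot\nabla P_t'b'+\tfrac12\operatorname{tr}\big(\bar a\,\nabla^2P_t'b'\big).$$
All derivatives of $P_t'b'$ of order at least one are bounded for $t\le1$. By (a) and (b), $\|\dot g_t\|_-\le C\rho$.

Duhamel's formula and an integration by parts in time give
$$\bar m=\int_0^\Delta P_sg_{\Delta-s}\,ds,\qquad L\bar m=P_\Delta\bar b-g_\Delta+\int_0^\Delta P_s\dot g_{\Delta-s}\,ds .$$
Let $A=\Delta^{-1}\int_0^\Delta P_s\,ds$. With (c) and (10), these two identities yield
$$\|A\bar b\|_-\le C(\mathsf d+\Delta\rho),\qquad\|(I-P_\Delta)\bar b\|_-\le C\Delta(\mathsf d+\rho).\tag{11}$$

Take $\Delta\le\tau\le1/2$ and $J=\lceil\tau/\Delta\rceil$, so that $\tau\le J\Delta\le2\tau$. We decompose
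$$\bar b=\sum_{i=0}^{J-1}P_{i\Delta}(I-P_\Delta)\bar b+P_{J\Delta-\tau}\,P_\tau(I-A)\bar b+P_{J\Delta}A\bar b .$$
We bound the first and last terms by (c) and (11), and the middle term by (c) and (d). This gives
$$\|\bar b\|_-\le C\mathsf d+C_2\big(\tau+\eta_\tau(\Delta)^\vartheta\big)\rho,$$
where $C_2$ does not depend on $\tau$ or $\Delta$. Choose first $\tau$ and then $\Delta_0$ so that the factor of $\rho$ is at most $1/2$ for all $\Delta\le\Delta_0$. We obtain
$$\|\bar b\|_-\le C\mathsf d+\|\bar a\|.\tag{12}$$

**Step 4: the bias.** Call $\nu$ *regular* if $\|\nabla^j\nu/\mu\|_{L^q(\mu)}\le C_{j,q}$ for all $j$ and all $q<\infty$. The density $\mu$ is regular. Regularity is preserved by differentiation and by multiplication by a tempered function, hence by $L^*$. By (9), it is also preserved by $P_s^*$ for $s\le1$.

Subtract the two versions of (1). Replace the operators one at a time, keeping the unprimed ones on the left, and use
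$$P_s-P_s'=\int_0^sP_t(L-L')P'_{s-t}\,dt .$$
Integrate against $\mu$ and move the unprimed operators onto $\mu$ by duality. This writes $\Delta^{-2k-1}v^T\mu(r_\theta-r_{\theta'})v$, for $|v|=1$, as an integral with bounded total mass of terms
$$\int\nu\,(L-L')h=\int\nu\,\nabla h\cdot\bar b+\frac12\int\nu\operatorname{tr}(\bar a\,\nabla^2h),$$
with $\nu$ regular and $h$ tempered. Since $[\nu\,\partial_ih]\le C$, each term is bounded by $C(\|\bar b\|_-+\|\bar a\|)$. With (12), this proves the inequality of the proposition.

If $P_\Delta=P'_\Delta$, then $\mathsf d=0$ and $a+r_\theta=a'+r_{\theta'}$. Hence $\|\bar a\|\le C\Delta^{2k+1}\|\bar a\|$, which forces $\bar a=0$ when $\Delta_0$ is small. Then (12) gives $\int\nu\bar b=0$ for all $\nu\in C_c^\infty$, so $\bar b=0$. ∎

### A.4 Proof of Theorem 5

In this proof, constants depend on $\Delta$, and $n$ is large. Put $\lambda=\log n$, $h=n^{-1/8}\lambda^{-2}$, and
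$$g_{1,n}(z)=h\sin(\lambda z),\qquad g_{0,n}(z)=h'\sin(2\lambda z),$$
where $h'\sim4h$ is chosen in Step 3. Both functions belong to $\mathcal G$, since $n^{-1/8}(2\log n)^j\le16^jj!$.

**Step 1: reduction.** By (5), the observations are equivalent to
$$V_{i\Delta}-e^{-\Delta}V_{(i-1)\Delta}=G_i+\zeta_i+\sqrt u\,\epsilon_i',\qquad\zeta_i=\int_{(i-1)\Delta}^{i\Delta}e^{-(i\Delta-s)}g(Z_s)\,ds .$$
Here $G_i$ is the same integral of $U_s$, and the $\epsilon'_i$ are independent $\mathcal N(0,e^{-\Delta}\sinh\Delta)$ variables.

Given $(U_{i\Delta})_i$, the $G_i$ are independent Gaussian variables with a common variance $\varsigma^2>0$. So $G=G'+\varsigma\epsilon$, where $\epsilon$ is a standard Gaussian vector independent of $G'$. Adding the independent vector $G'$ cannot increase the total variation distance. It thus suffices to compare the two laws of $\varsigma\epsilon+\zeta+\sqrt u\,\epsilon'$.

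We may replace $Z$ by its stationary version $\int_{-\infty}^te^{-(t-s)}dW_s^3$. This changes $\zeta$ by a vector of expected Euclidean norm $O(h\lambda)$, and hence changes these laws by $o(1)$ in total variation.

**Step 2: Gaussian approximation.** Take either function $g$, and put $\xi=\zeta/\varsigma$ and $Y=\epsilon+\xi$. We show that the law of $Y$ is within $o(1)$, in total variation, of the centered Gaussian law with the same covariance.

A shift of the noise $dW^3$ in a direction $f\in L^2(\mathbb R)$ moves $Z$ by a function of $L^2$ norm at most $\|f\|$. The corresponding directional derivatives satisfy
$$|\xi_i|\le Ch,\qquad\sum_i|\partial_f\xi_i|^2\le Ch^2\lambda^2\|f\|^2,\qquad\sum_i|\partial_f^2\xi_i|\le Ch\lambda^2\|f\|^2 .$$
Given $Y=y$, the noise has density proportional to $e^{\Psi}$, where $\Psi=y\cdot\xi-|\xi|^2/2$. If $\max_i|y_i|\le\log n$, then $\partial_f^2\Psi\le\|f\|^2/2$. The inequality of Brascamp and Lieb (1976), applied to finite-dimensional projections of the noise, shows that this conditional law satisfies a Poincaré inequality with constant $2$. The conditional law of $\xi$ therefore satisfies one with constant $\gamma=Ch^2\lambda^2$.

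Let $\phi(y)=\log\mathbb Ee^\Psi$. Then $\nabla^4\phi(y)$ is the fourth cumulant tensor of $\xi$ under the conditional expectation $\mathbb E_y$. We bound it by the standard device of iterating the Poincaré inequality. Tensors are measured in Hilbert–Schmidt norm. For a symmetric $3$-tensor $T$, define the cubic polynomial
$$A(x)=\Big\langle T,\ \nabla_t^3\,\frac{e^{t\cdot x}}{\mathbb E_ye^{t\cdot\xi}}\Big|_{t=0}\Big\rangle .$$
The variables $A(\xi)$, $\nabla A(\xi)$ and $\nabla^2A(\xi)$ are centered under $\mathbb E_y$, and $\nabla^3A=6T$. Hence $\mathbb E_yA(\xi)^2\le36\gamma^3|T|^2$. It follows that
$$|\langle T,\nabla^3\partial_i\phi(y)\rangle|=|\operatorname{Cov}_y(\xi_i,A(\xi))|\le6\gamma^2|T|,$$
and so $|\nabla^4\phi(y)|^2\le36n\gamma^4$. For arbitrary $y$ we have $|\nabla^4\phi(y)|^2\le Cn^4$. The probability that $\max_i|Y_i|>\log n$ is smaller than any power of $1/n$. Therefore
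$$\mathbb E|\nabla^4\phi(Y)|^2\le Cn(h\lambda)^8+o(1)=o(1).$$

The vector $Y$ is a Lipschitz function of Gaussian noise, so it satisfies a Poincaré inequality with constant $C$. In particular, its covariance $\Gamma$ satisfies $\|\Gamma\|\le C$. Since $g$ is odd, $Y$ is symmetric and $\phi$ is even. Thus $\nabla\phi(Y)$ and $\nabla^3\phi(Y)$ are centered. With $B=\mathbb E\nabla^2\phi(Y)$, three applications of the Poincaré inequality give
$$\mathbb E|\nabla\phi(Y)-BY|^2\le C\,\mathbb E|\nabla^4\phi(Y)|^2=o(1).$$

The density $p_Y$ has score $\nabla\log p_Y(y)=\nabla\phi(y)-y$. Since $\mathbb E[\nabla\log p_Y(Y)\,Y^T]=-I$, the best linear approximation of the score is $-\Gamma^{-1}y$. Hence $\mathbb E|\nabla\log p_Y(Y)+\Gamma^{-1}Y|^2=o(1)$. The logarithmic Sobolev inequality for $\mathcal N(0,\Gamma)$ and Pinsker's inequality prove the claim.

**Step 3: matching the covariances.** For $g=h\sin(\lambda\,\cdot)$ and $t\ge0$,
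$$\chi(t):=\operatorname{Cov}\big(g(Z_0),g(Z_t)\big)=\frac{h^2}2\Big(e^{-\lambda^2(1-e^{-t})/2}-e^{-\lambda^2(1+e^{-t})/2}\Big).$$
For $t\ge\Delta$ this is $O(e^{-c\lambda^2})$. By Laplace's method,
$$A_g:=\int_0^\Delta\chi(t)\cosh t\,dt\sim\frac{h^2}{\lambda^2},\qquad B_g:=\int_0^\Delta\chi(t)\sinh t\,dt\sim\frac{2h^2}{\lambda^4}.$$
We have
$$\operatorname{Cov}(\zeta_i,\zeta_{i+m})=e^{-\Delta}\int_{-\Delta}^\Delta\chi(|m\Delta+t|)\sinh(\Delta-|t|)\,dt .$$
Up to $O(e^{-c\lambda^2})$, this equals $2e^{-\Delta}(A_g\sinh\Delta-B_g\cosh\Delta)$ for $m=0$, equals $e^{-\Delta}B_g$ for $m=1$, and vanishes for $m\ge2$.

Choose $h'$ so that $B_{g_{0,n}}=B_{g_{1,n}}$. Then $h'\sim4h$ and $A_{g_{0,n}}\sim4h^2/\lambda^2$. Set
$$u_n=2\big(A_{g_{0,n}}-A_{g_{1,n}}\big)\sim\frac{6h^2}{\lambda^2}=6\,n^{-1/4}(\log n)^{-6}.$$
The covariance matrices of $\varsigma\epsilon+\zeta+\sqrt u\,\epsilon'$ under $(g_{0,n},0)$ and under $(g_{1,n},u_n)$ then agree entrywise up to $O(e^{-c(\log n)^2})$. Both are at least $\varsigma^2I$, so the corresponding Gaussian laws are within $o(1)$ in total variation. By Step 2, the same holds for the actual laws. ∎
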